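# Adaptive Bayesian estimation and self informative limit under a single prior in indirect Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 The model and notations

Let $\Theta$ be the space of square summable real sequences, with norm $\|\cdot\|$. An unknown $\theta^\circ\in\Theta$ is to be recovered from

$$Y_j=\lambda_j\theta_j^\circ+n^{-1/2}\xi_j,\qquad j\in\mathbb N^\star,$$

where the $\xi_j$ are independent standard normal variables. The known sequence $\lambda$ is positive and non-increasing. After rescaling $\theta^\circ$ we may take $\lambda_1=1$. We put $\Lambda_j:=\lambda_j^{-2}$ and write $\mathbb E^n_{\theta^\circ}$ for the expectation. For fixed $n$, the laws of $Y$ under different $\theta^\circ$ have the same null sets.

### 1.2 Losses and Sobolev ellipsoids

For $\tau\in[0,1]$ let

$$L_\tau(\theta,\theta'):=\sum_j\Lambda_j^{\tau-1}(\theta_j-\theta'_j)^2 .$$

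Thus $L_1$ is the squared distance in $\Theta$ and $L_0$ is the prediction loss. They coincide in the direct model $\lambda\equiv1$.

Given $r>0$ and a positive non-increasing sequence $\mathfrak a$ with $\mathfrak a_1=1$ and limit $0$, the associated ellipsoid is $\Theta_{\mathfrak a}(r):=\{\theta:\sum_j\theta_j^2/\mathfrak a_j\le r^2\}$.

### 1.3 Definitions and assumption

**DEFINITION 1.1** For $m\in\mathbb N^\star$ let $V_{m,\tau}:=\sum_{j\le m}\Lambda_j^\tau$, $V_m:=V_{m,1}$, and

$$R^m_{n,\tau}:=\sum_{j>m}\Lambda_j^{\tau-1}(\theta_j^\circ)^2+\frac{V_{m,\tau}}n,\qquad R^\circ_{n,\tau}:=\min_{m\ge1}R^m_{n,\tau},$$

$$\Phi_n^\circ:=\min_{m\ge 1}\Big[\sum_{j>m}(\theta_j^\circ)^2\vee\frac{V_m}n\Big],\qquad \Psi_n^\star:=\min_{m\ge1}\Big[\mathfrak a_m\vee\frac{V_m}n\Big].$$

We also set

$$\mathfrak c:=\frac{\sqrt e}{\sqrt e-1}\approx 2.5415 .$$

None of our theorems needs the next assumption. It serves in the corollaries to absorb a remainder.

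**ASSUMPTION 1.1** $\Lambda_m\log^4(eV_m)=o(V_m)$ as $m\to\infty$.

It holds if $\lambda_j\asymp j^{-a}$ with $a\ge0$, and if $\Lambda_j\asymp\exp(j^\beta)$ with $0<\beta<1/5$.

### 1.4 Main results of this article

Feeding the same data $\eta$ times into Bayes' formula gives an iterated posterior. Letting $\eta\to\infty$ gives the self informative limit of BUNKE AND JOHANNES (2005). Building on JOHANNES ET AL. (2015), JOHANNES AND LOIZEAU (n.d., Theorems 4.1–4.4) obtain a limit of this kind which attains $\Phi_n^\circ$ and $\Psi_n^\star$. They assume polynomial decay of $\lambda$, a balance between bias and variance at the optimal dimension, and at least logarithmic growth of that dimension.

Their prior is also changed with $\eta$: dimension $m$ receives a factor $e^{-3\eta m/2}$. They point out that this strains the reading of $\eta$ as a number of iterations. The change is essential to their result. If their prior is held fixed, the limit is the projection estimator of maximal dimension, whose risk does not tend to zero.

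We remove the dependence on $\eta$ and determine what its removal costs.

* One prior satisfies an oracle inequality for all $\eta\in\{1,2,\dots,\infty\}$ simultaneously, with leading constant $\mathfrak c$ and no condition on $\theta^\circ$ or on the decay of $\lambda$ (THEOREM 3.1). This gives the rates above without the balance and growth conditions. It also covers finitely supported parameters and severely ill-posed problems.
* The constant $\mathfrak c$ is optimal. For every operator, no prior does better under $L_0$ (THEOREM 3.2).
* If only $\eta=\infty$ is of interest, there is a dichotomy. When $\sum\lambda_j^2=\infty$, the estimator of Johannes and Loizeau can be approximated arbitrarily well by the limit of a fixed prior, and the constant $1$ is attainable. When $\sum\lambda_j^2<\infty$, it cannot be approximated, and the lower bound $\mathfrak c$ persists (THEOREMS 4.1 and 4.2).

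Without iteration, much is known. BELITSER (2017) proves oracle contraction on all of $\Theta$, with no balance condition, for an empirical Bayes posterior and polynomial $\lambda$. GAO AND ZHOU (2016) obtain exact minimax rates with block priors. Frequentist estimators reach the leading constant $1$ (CAVALIER ET AL., 2002; CAVALIER AND TSYBAKOV, 2002). These methods regularise through prior weights, penalties or shrinkage. Iteration erases the weights of a fixed prior, so its support alone has to regularise. To our knowledge, neither an oracle inequality uniform in $\eta$ for a fixed prior nor the constant $\mathfrak c$ has appeared before.

Several ingredients are borrowed. Slowly growing blocks are used as in CAVALIER AND TSYBAKOV (2002), and priors on nets appear in GHOSAL ET AL. (2000). Denoising with a codebook is studied by DONOHO (2002) and, with blockwise spherical codes, by ZHU AND LAFFERTY (2015). The concentration of our posterior on nearly closest points is the freezing effect of DERRIDA (1981). We also use a covering theorem of BÖRÖCZKY AND WINTSCHE (2003) and the identity of STEIN (1981).

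## 2 Frequentist inference

### 2.1 Oracle and minimax benchmarks

For a finite set $A$, let $\overline\theta^A:=(\mathbb 1_{j\in A}Y_j/\lambda_j)_j$, and write $\overline\theta^m$ when $A=[\![1,m]\!]$. The $L_\tau$-risk of $\overline\theta^m$ is exactly $R^m_{n,\tau}$, so $R^\circ_{n,\tau}$ is the risk of the best projection estimator. We have

$$\frac1n\le\Phi_n^\circ\le R^\circ_{n,1}\le2\Phi_n^\circ,\qquad \sup_{\theta^\circ\in\Theta_{\mathfrak a}(r)}R^\circ_{n,1}\le(1+r^2)\Psi_n^\star .\tag{2.1}$$

### 2.2 Model selection

Fix $G\in\mathbb N^\star$, a family of subsets of $[\![1,G]\!]$ and a real function $\mathrm{pen}$ on this family. The corresponding *penalised projection estimator* is $\overline\theta^{\widehat A}$, where $\widehat A$ maximises $n\sum_{j\in A}Y_j^2-\mathrm{pen}(A)$. Ties have probability zero. The estimator $\overline\theta^{\widehat m}$ of Johannes and Loizeau corresponds to the sets $[\![1,m]\!]$, $1\le m\le G$, with penalty $3m$.

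## 3 Bayesian inference under iteration

### 3.1 Principle

A prior is a probability measure $\mathbb Q$ on $\Theta$. It may depend on $n$ and $\lambda$, but never on $\eta$. After $\eta\in\mathbb N^\star$ iterations the posterior is

$$\mathbb Q^{(\eta)}(d\theta)\propto\exp\Big[\eta n\sum_j\big(\lambda_j\theta_jY_j-\tfrac12\lambda_j^2\theta_j^2\big)\Big]\mathbb Q(d\theta).$$

We consider priors for which all the normalising constants are almost surely finite. We write $\mathbb Q^{(\eta)}[f]$ for the integral of $f(\boldsymbol\theta)$, and $\widehat\theta^{(\eta)}$ for the posterior mean. If $\mathbb Q^{(\eta)}$ almost surely converges weakly on $\Theta$, its limit $\mathbb Q^{(\infty)}$ is the *self informative carrier*. The mean $\widehat\theta^{(\infty)}$ of the carrier is the *self informative limit*.

### 3.2 Oracle optimality

Our prior is a product over blocks of coordinates. On a large block it is carried by the origin and by finite subsets of concentric spheres. The construction is given in APPENDIX A.

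**THEOREM 3.1** For all $\lambda$, $n$ and $G\in\mathbb N^\star$ there is a discrete prior $\mathbb P^n$, depending only on $(\lambda,n,G)$, whose carrier exists and is almost surely a point mass, and which has the following property. For all $\theta^\circ\in\Theta$, $\tau\in[0,1]$, $m\in[\![1,G]\!]$ and $\varepsilon>0$,

$$\mathbb E^n_{\theta^\circ}\sup_{1\le\eta\le\infty}\mathbb P^{n,(\eta)}\Big[\Big(L_\tau(\boldsymbol\theta,\theta^\circ)-(\mathfrak c+\varepsilon)R^m_{n,\tau}-K_\varepsilon\frac{\Lambda_m^\tau\log^4(eV_m)}n\Big)_+\Big]\le\frac Kn .$$

Here $K$ is an absolute constant and $K_\varepsilon$ depends only on $\varepsilon$.

The supremum is inside the expectation, so $\eta$ may even be chosen after seeing the data. In the corollaries we take $G=n^2$.

**COROLLARY 3.1** Under ASSUMPTION 1.1, for each $\varepsilon>0$ there is $K=K(\varepsilon,\lambda)$ such that, for all $\tau$, $\theta^\circ\in\Theta$ and $n\ge\|\theta^\circ\|^2$,

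$$\mathbb E^n_{\theta^\circ}\sup_{1\le\eta\le\infty}L_\tau(\widehat\theta^{(\eta)},\theta^\circ)\le\mathbb E^n_{\theta^\circ}\sup_{1\le\eta\le\infty}\mathbb P^{n,(\eta)}[L_\tau(\boldsymbol\theta,\theta^\circ)]\le(\mathfrak c+\varepsilon)R^\circ_{n,\tau}+\frac Kn .$$

If $\theta^\circ$ has infinitely many non-zero entries, then

$$\lim_{n\to\infty}\mathbb E^n_{\theta^\circ}\inf_{1\le\eta\le\infty}\mathbb P^{n,(\eta)}\big(L_\tau(\boldsymbol\theta,\theta^\circ)\le(\mathfrak c+\varepsilon)R^\circ_{n,\tau}\big)=1 .$$

By (2.1), the self informative limit therefore has quadratic risk at most $C^\circ\Phi_n^\circ$, with $C^\circ$ depending only on $\lambda$. For finitely supported $\theta^\circ$ this is the rate $1/n$. We do not claim that $\Phi_n^\circ$ also bounds the loss from below, because the prior can discard empty blocks lying below the oracle dimension.

### 3.3 Minimax optimality

**COROLLARY 3.2** Suppose either that ASSUMPTION 1.1 holds, or that $\log\Lambda_j\asymp j^\beta$ as $j\to\infty$ and $\mathfrak a_j=j^{-2p}$, with $\beta,p>0$. Then there is $K^\star$ such that, for all large $n$,

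$$\sup_{\theta^\circ\in\Theta_{\mathfrak a}(r)}\mathbb E^n_{\theta^\circ}\sup_{1\le\eta\le\infty}\|\widehat\theta^{(\eta)}-\theta^\circ\|^2\le K^\star\Psi_n^\star,$$

and

$$\lim_{n\to\infty}\inf_{\theta^\circ\in\Theta_{\mathfrak a}(r)}\mathbb E^n_{\theta^\circ}\inf_{1\le\eta\le\infty}\mathbb P^{n,(\eta)}\big(\|\boldsymbol\theta-\theta^\circ\|^2\le K^\star\Psi_n^\star\big)=1 .$$

Under ASSUMPTION 1.1, any $K^\star>\mathfrak c(1+r^2)$ will do.

Contraction is thus uniform over the ellipsoid with a fixed constant. Theorem 4.4 of Johannes and Loizeau uses a diverging factor for its uniform statement.

### 3.4 Optimality of the constant

**THEOREM 3.2** For every $\lambda$, every sequence of priors $(\mathbb Q^n)$ and all $\theta^\circ$ outside a meagre subset of $\Theta$,

$$\limsup_{n\to\infty}\ \sup_{\eta\in\mathbb N^\star}\frac{\mathbb E^n_{\theta^\circ}\mathbb Q^{n,(\eta)}[L_0(\boldsymbol\theta,\theta^\circ)]}{R^\circ_{n,0}}\ge\mathfrak c .$$

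By Baire's theorem such $\theta^\circ$ are dense. Hence there is no operator for which COROLLARY 3.1 holds with a smaller constant, whatever the prior. In the direct model, $\mathfrak c$ is the exact constant for the loss $\|\cdot\|^2$. When $\lambda_j\to0$, we leave open whether $L_1$ taken alone admits a smaller constant.

## 4 The self informative limit on its own

We now impose nothing on the finite iterates. The answer then depends on whether $\sum\lambda_j^2$ converges. For $\lambda_j\asymp j^{-a}$ the two cases are $a\le1/2$ and $a>1/2$.

### 4.1 Operators which are not Hilbert–Schmidt

**THEOREM 4.1** Suppose $\sum\lambda_j^2=\infty$. For every $n$, every penalised projection estimator $\widetilde\theta$ and all $\rho,\delta>0$, there is a prior whose self informative limit satisfies

$$\sup_{\|\theta^\circ\|\le\rho}\mathbb E^n_{\theta^\circ}\|\widehat\theta^{(\infty)}-\widetilde\theta\|^2\le\delta .$$

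This applies in particular to $\overline\theta^{\widehat m}$. Another choice of $\widetilde\theta$ gives the constant $1$.

**COROLLARY 4.1** Suppose $\sum\lambda_j^2=\infty$ and ASSUMPTION 1.1 holds. There is a sequence of priors such that, for all $\varepsilon>0$, $\tau$, $\theta^\circ$ and $n\ge\|\theta^\circ\|^2$,

$$\mathbb E^n_{\theta^\circ}L_\tau(\widehat\theta^{(\infty)},\theta^\circ)\le(1+\varepsilon)R^\circ_{n,\tau}+K(\varepsilon,\lambda)/n .$$

### 4.2 Hilbert–Schmidt operators

**THEOREM 4.2** Suppose $\sum\lambda_j^2<\infty$, and consider priors whose carriers exist.

(i) For fixed $n$ and $G\ge2$, no sequence of self informative limits converges in probability to $\overline\theta^{\widehat m}$.

(ii) For every sequence $(\mathbb Q^n)$ and all $\theta^\circ$ outside a meagre set,

$$\limsup_{n\to\infty}\frac{\mathbb E^n_{\theta^\circ}\|\widehat\theta^{(\infty)}-\theta^\circ\|^2}{R^\circ_{n,1}}=\infty\qquad\text{or}\qquad\limsup_{n\to\infty}\frac{\mathbb E^n_{\theta^\circ}L_0(\widehat\theta^{(\infty)},\theta^\circ)}{R^\circ_{n,0}}\ge\mathfrak c .$$

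For these operators, the constant in COROLLARY 3.1 is therefore optimal even for the single estimator $\widehat\theta^{(\infty)}$.

## A Proof of THEOREM 3.1

All proofs use the variables $X:=\sqrt nY$, $\mu_j:=\sqrt n\lambda_j\theta_j^\circ$ and $s_j:=\sqrt n\lambda_j\theta_j$. Then

$$X=\mu+\xi,\qquad nL_\tau(\theta,\theta^\circ)=\sum_j\Lambda_j^\tau(s_j-\mu_j)^2 .$$

A prior $\pi$ on $s$ has posteriors $\pi^{(\eta)}\propto e^{\eta\ell_X/2}\pi$, where $\ell_X(s):=2\langle X,s\rangle-\|s\|^2$.

We first work on one block $\mathbb R^d$, with the normalised product $(x,y):=\langle x,y\rangle/d$ and norm $|x|:=\|x\|/\sqrt d$. To a set $S$ with at most polynomially many points in growing balls we attach the prior $\pi(s)\propto e^{-|s|}$, $s\in S$. By dominated convergence, its carrier is the point mass at the point of $S$ nearest to $X$, which is almost surely unique. If $s'\in S$ is strictly closer to $X$ than $s$, then

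$$\sup_{1\le\eta\le\infty}\pi^{(\eta)}(s)\le\exp\Big[|s-s'|-\tfrac12\big(\|X-s\|^2-\|X-s'\|^2\big)\Big].\tag{A.1}$$

Put $\mathcal E_S(\mu,b):=\mathbb E\sup_{1\le\eta\le\infty}\pi^{(\eta)}[(\|s-\mu\|^2-b)_+]$.

**PROPOSITION A.1** For each $\varepsilon>0$ there are $c,d_0>0$ such that, for every $d\ge d_0$, some $S\subset\mathbb R^d$ satisfies $\mathcal E_S\big(\mu,(\mathfrak c+\varepsilon)(\|\mu\|^2\wedge d)\big)\le e^{-cd}$ for all $\mu$.

**PROPOSITION A.2** There is an absolute constant $A$ such that, for every $x\ge d\ge1$, some $S\subset\mathbb R^d$ satisfies $\mathcal E_S\big(\mu,\frac94(\|\mu\|^2\wedge A^2x)\big)\le e^{-x}$ for all $\mu$.

### A.1 Construction of the support

**LEMMA A.1** (BÖRÖCZKY AND WINTSCHE, 2003) Let $d\ge4$ and $0<\alpha<\pi/2$. The unit sphere of $\mathbb R^d$ can be covered by finitely many closed caps of angular radius $\alpha$, such that no point is interior to more than $M:=400d\log d$ of them.

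**LEMMA A.2** Suppose no point of $\mathbb R^d$ lies in more than $M$ of the open balls $B(s,a)$, $s\in T$. Then a closed ball of radius $R\ge a$ contains at most $3dM(R/a)^d$ points of $T$.

*Proof.* We may assume that the ball is centred at $0$ and that $R>a$. Let $b:=\sqrt{R^2-a^2}$, and let $\omega_d$ be the volume of the unit ball. The volume of $B(0,b)\cap B(s,a)$ is non-increasing in $\|s\|$. For $\|s\|=R$ this intersection contains a double cone with base radius $ab/R$ and total height
$$a+b-R=\frac{2ab}{a+b+R}\ge\frac{2ab}{3R}.$$
Since $\omega_d\le2\omega_{d-1}$, its volume is at least $\omega_db^d(a/R)^d/(3d)$. These volumes sum to at most $M\omega_db^d$. ∎

Let $h(t):=(\mathfrak c-1)(e^{t/2}-1)$ on $[0,1]$, with $h:=0$ to the left and $h:=1$ to the right. This function is non-decreasing and $2$-Lipschitz, and by convexity $h(t)\le t$ on $[0,1]$. Put $g(t):=\int_0^th$. Then $g=2h-(\mathfrak c-1)t$ on $[0,1]$ and $g=t+2-\mathfrak c$ on $[1,\infty)$. Hence

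$$t-g(t)+2h(t)=\mathfrak c\,(t\wedge1),\qquad t\ge0.\tag{A.2}$$

The function $D(t):=1+t-g(t)$ is non-decreasing, $1$-Lipschitz, and equal to $\mathfrak c-1$ on $[1,\infty)$.

Fix $\gamma\in(0,1/4]$ and let $\delta:=\gamma^2$. For $r\ge0$, with $t=r^2-1$, define

$$\Gamma(r):=g(t)-\gamma,\quad p(r):=rh(t),\quad w(r):=2rp(r)-\Gamma(r),\quad v(r):=w(r)-p(r)^2 .$$

We have $\Gamma'=2p$, and $p$ is non-decreasing and $9$-Lipschitz. Therefore

$$\Gamma(u)-9(u-r)^2\le2u\,p(r)-w(r)\le\Gamma(u),\qquad u,r\ge0.\tag{A.3}$$

For $t\in[0,1]$ we have $v-\gamma=th(2-h)-h^2+(\mathfrak c-1)t\ge(\mathfrak c-1)h$. Also $v-\gamma=0$ for $t\le 0$ and $v-\gamma=\mathfrak c-1$ for $t\ge1$. In all cases

$$v(r)\ge\gamma+\tfrac32h(r^2-1).\tag{A.4}$$

Define $\varrho(y)>0$ by $\varrho(y)^2:=|y|^2-\Gamma(|y|)=D(|y|^2-1)+\gamma$. At radius $r$ we have $\varrho^2=(r-p)^2+v$, and the radial derivative of $\varrho$ is $(r-p)/\varrho$. So $\varrho$ is $1$-Lipschitz for $|\cdot|$, and $v\le\varrho^2\le2-\delta$.

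For each $r\in\{1+\delta,1+2\delta,\dots\}$ apply LEMMA A.1 with $\cos\alpha=p(r)/\sqrt{w(r)}$. Rescale the centres of the caps so that $|s|^2=w(r)$, and call the resulting set $T_r$. The support is

$$S:=\{0\}\cup\bigcup_rT_r .$$

Its non-zero points satisfy $|s|^2\ge\gamma$.

**LEMMA A.3** Let $N:=28dM/\delta$. For all $y\ne0$ and $z\ge0$,

(a) $\min_{s\in S}|y-s|^2\le\varrho(y)^2+\delta\le2$;

(b) $\#\{s\in S:|y-s|^2\le\varrho(y)^2+z\}\le N(1+z)e^{dz/3}$.

*Proof.* (a) If $|y|\le1$, take $s=0$. Otherwise take a grid point $r$ within $\delta$ of $|y|$, and $s\in T_r$ with $(y,s)\ge|y|p(r)$. By (A.3), $|y-s|^2\le\varrho(y)^2+9\delta^2\le\varrho(y)^2+\delta$.

(b) The open ball of radius $\sqrt{v(r)}$ around $s\in T_r$ lies in the open cone over the cap of $s$. These balls therefore satisfy the hypothesis of LEMMA A.2. In particular $\#T_r\le3dM(w(r)/\gamma)^{d/2}$, so $S$ has polynomial growth.

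Let $e:=y/|y|$. A point $s\in T_r$ is counted in (b) exactly when $(e,s)\ge b$, where
$$2|y|b:=w(r)+\Gamma(|y|)-z .$$
Choose $r'\in[1,r]$ so that $p(r')$ is the point of $[0,p(r)]$ closest to $b$. Every counted point satisfies $|s-p(r')e|^2\le w(r)-p(r')^2$.

If $r'<r$, then $b\le p(r')$, and (A.3) gives $w(r)-w(r')\le z$. This inequality is trivial if $r'=r$. Since $w'=2rp'$, we have $(p^2)'=hw'$ almost everywhere, with $h$ evaluated at $r^2-1$. By monotonicity of $h$ and (A.4),

$$p(r)^2-p(r')^2\le h(r^2-1)\,z\le\tfrac23v(r)z .$$

LEMMA A.2 now bounds the count in $T_r$ by $3dM(1+2z/3)^{d/2}\le3dMe^{dz/3}$.

Finally, $r-\sqrt2\le p(r)\le r$ and $v\le2$ give $|\sqrt{w(r)}-r|\le2$. Hence only grid points with $\big|r-|y|\big|\le2+\sqrt{2+z}\le4+z$ contribute. There are at most $9(1+z)/\delta$ of them. Adding the origin gives (b). ∎

### A.2 Proof of PROPOSITION A.1

We take $\gamma$ smaller than a suitable absolute constant. The constants in $O(\cdot)$ are absolute. A quantity is *negligible* if it is at most $e^{-cd}$ for $d\ge d_0$, with $c,d_0>0$ depending only on $\gamma$. Put $t:=|\mu|^2$.

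**Step 1: the posterior sits on nearly closest points.** Let $\widehat s$ be a point of $S$ nearest to $X$, and let $z(s):=|X-s|^2-|X-\widehat s|^2$. Call $s$ *near* if $z(s)\le8\delta$.

By LEMMA A.3(a), $|X-s|^2\le2+z(s)$ and $|s-\widehat s|\le3+z(s)$. Group the points which are not near according to $k\delta<z(s)\le(k+1)\delta$, $k\ge8$. By (A.1) and LEMMA A.3,

$$\sup_\eta\pi^{(\eta)}\big[(1+|X-s|^2)\mathbb 1_{z(s)>8\delta}\big]\le\sum_{k\ge8}N\big(3+(k+2)\delta\big)^2e^{3+(k+1)\delta}\,e^{d\delta[(k+2)/3-k/2]} .$$

Since $(k+2)/3-k/2\le-k/12$ for $k\ge8$, this deterministic bound is negligible.

**Step 2: an event of high probability.** For $\sigma\in\{1,1+\gamma\}$ let $X_\sigma:=\mu+\sigma\xi$, and let $\varphi_s(y):=\varrho(y)-|y-s|$. LEMMA A.3(b) with $z=0$ gives
$$\sum_{s\in S}\mathbb P(\varphi_s(X_\sigma)>0)\le N .$$
Let $S_0$ consist of the origin and all $s$ for which this probability exceeds $1/2$ for at least one of the two values of $\sigma$. The set $S_0$ is deterministic and has at most $4N+1$ points.

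The map $\xi\mapsto\varphi_s(X_\sigma)$ is $4/\sqrt d$-Lipschitz for $\|\cdot\|$. Write $\Phi$ for the standard normal distribution function. The Gaussian isoperimetric inequality (BORELL, 1975) states that the closed $u$-neighbourhood of a set of measure $\Phi(b)$ has measure at least $\Phi(b+u)$. Moreover $\Phi(-b-u)\le e^{-u^2/2}\Phi(-b)$ for $b,u\ge0$. Applied to the set $\{\varphi_s(X_\sigma)\le0\}$, these facts give

$$\mathbb P(\varphi_s(X_\sigma)>\delta)\le e^{-d\delta^2/32}\,\mathbb P(\varphi_s(X_\sigma)>0),\qquad s\notin S_0 .$$

Sum over $s$, and use the normal and $\chi^2$ tail bounds. We obtain an event $\Omega$, whose complement has negligible probability, on which:

1. $|X_\sigma-s|^2\ge\varrho(X_\sigma)^2-3\delta$ for all $s\in S\setminus S_0$ and both $\sigma$;
2. $|(\xi,s-\mu)|\le\delta|s-\mu|$ for all $s\in S_0$;
3. $\big||\xi|^2-1\big|\le\delta$.

On $\Omega$, the number $|X_\sigma|^2$ differs from $t+\sigma^2$ by at most $4\delta(1+\sqrt t)$. Consequently

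$$\varrho(X_\sigma)^2=D(t+\sigma^2-1)+\gamma+O(\delta).\tag{A.5}$$

For $t\le4$ this holds because $D$ is Lipschitz. For $t>4$ it holds because $D$ is constant on $[1,\infty)$.

**Step 3: the loss of a near point.** Work on $\Omega$. Let $s$ be near and put $L:=|s-\mu|^2$. Since $0\in S$,

$$|X-s|^2\le(2\wedge|X|^2)+8\delta,\qquad|X-s|^2\le\varrho(X)^2+9\delta .\tag{A.6}$$

If $t\le1$, we also have $|X|^2\le1+t+3\delta$.

*Case $s\in S_0$.* Here $\sqrt L\le|X-s|+|\xi|\le3$, so

$$L=|X-s|^2-|\xi|^2+2(\xi,s-\mu)\le(t\wedge1)+18\delta .$$

If $t\ge\gamma/16$, this is at most $\mathfrak c(t\wedge1)$ for small $\gamma$. If $t<\gamma/16$, then $|s|\le\sqrt t+\sqrt L<\sqrt\gamma$, so $s=0$ and $L=t$.

*Case $s\notin S_0$.* Take $\sigma=1+\gamma$. Expanding the squares gives the identity

$$\gamma L=\gamma\sigma|\xi|^2+\sigma|X-s|^2-|X_\sigma-s|^2 .$$

Bound the second term by (A.6) and the third by property 1, and use (A.5). Since $D'=1-h$ is Lipschitz, $D(t+\sigma^2-1)=D(t)+2\gamma(1-h(t))+O(\gamma^2)$. Dividing by $\gamma$ and using (A.2), we get

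$$L\le1+D(t)-2(1-h(t))+O(\gamma)=\mathfrak c(t\wedge1)+O(\gamma).$$

Property 1 with $\sigma=1$ and (A.6) also give $g(|X|^2-1)\ge\gamma-11\delta$. If $t\le1$, the left side is at most $t^2+3\delta$. Hence $t\wedge1\ge\sqrt\gamma/2$.

In both cases we have shown $L\le(\mathfrak c+O(\sqrt\gamma))(t\wedge1)$. Choose $\gamma$ so that this factor is at most $\mathfrak c+\varepsilon$.

**Step 4: conclusion.** On $\Omega$, near points contribute nothing to $\mathcal E_S$. The other points contribute a negligible amount, by Step 1 and $|s-\mu|^2\le2|X-s|^2+2|\xi|^2$. Step 1 also gives $\sup_\eta\pi^{(\eta)}[|s-\mu|^2]\le2|\xi|^2+O(1)$ almost surely, for $d\geq d_0$. By the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ is negligible. Multiplying by $d$ to return to $\|\cdot\|^2$ preserves negligibility. ∎

### A.3 Proof of PROPOSITION A.2

Let $\rho:=A\sqrt x$ with $A\ge25$, and let $S$ be a maximal $\rho$-separated set containing $0$. Let $s_0\in S$ be nearest to $\mu$. Then $b:=\|s_0-\mu\|\le\|\mu\|\wedge\rho$.

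Consider $s\in S$ with $a:=\|s-\mu\|>3b/2$. Then $\rho\le\|s-s_0\|\le5a/3$. If $\|\xi\|\le\rho/50$,

$$\|X-s\|^2-\|X-s_0\|^2=a^2-b^2-2\langle\xi,s-s_0\rangle\ge4a^2/9 .$$

As $a\ge15$, (A.1) gives $\pi^{(\eta)}(s)\le e^{-a^2/9}$. At most $(2k+1)^d$ of these points have $\lceil a/\rho\rceil=k$, and they satisfy $a\ge k\rho/2$. For large $A$ it follows that

$$\pi^{(\eta)}\big[\|s-\mu\|^2\mathbb 1_{\|s-\mu\|>3b/2}\big]\le\sum_{k\ge1}(2k+1)^xk^2\rho^2e^{-k^2\rho^2/36}\le\tfrac12e^{-x}.$$

This bound is deterministic. Applied with $(X,0)$ in place of $(\mu,\xi)$, it shows that $\pi^{(\eta)}[\|s-X\|^2]\le3\rho^2$ for every $X$. The remaining event thus contributes at most $\mathbb E[(2\|\xi\|^2+6\rho^2)\mathbb 1_{\|\xi\|>\rho/50}]$. Since $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}\le e^x$, this is at most $e^{-x}/2$ for large $A$. ∎

### A.4 Proof of the final statement

For each $\varepsilon>0$ there is $\kappa(\varepsilon)$ such that, for all $d,x\ge1$, some $S\subset\mathbb R^d$ satisfies

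$$\mathcal E_S\Big(\mu,(\mathfrak c+\varepsilon)\big[\|\mu\|^2\wedge(d+\kappa(\varepsilon)x)\big]\Big)\le e^{-x}\quad\text{for all }\mu.\tag{A.7}$$

Indeed, put $x':=(1+d_0+1/c)x$. If $d\ge x'$ use PROPOSITION A.1. Otherwise use PROPOSITION A.2 with $x'$, noting that $9/4<\mathfrak c$.

Choose $\varepsilon_k\le 1$ decreasing to $0$ so slowly that $\kappa(\varepsilon_k)\le\kappa(1)\sqrt k$. Define the intervals

$$B_k:=\{j\le G:\ k\le\log^2(e\Lambda_jV_j)<k+1\},\qquad k\ge1,$$

and discard the empty ones. Let $d_k:=\#B_k$ and $\Lambda_{(k)}:=\max_{j\in B_k}\Lambda_j$. Both are at most $e^{\sqrt k}$. On $B_k$, each of $\Lambda_j$ and $V_j$ varies by a factor of at most $q_k:=\exp(\sqrt{k+1}-\sqrt k)$, and $q_k$ decreases to $1$.

On $B_k$ use the prior given by (A.7) with $\varepsilon_k$ and $x=2\sqrt k$. Let $\mathbb P^n$ be the product of these priors, with all coordinates beyond $G$ equal to $0$. Its iterated posteriors and its carrier are products as well. Put

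$$T:=\sum_k(\mathfrak c+\varepsilon_k)\Lambda_{(k)}^\tau\big[\|\mu_{B_k}\|^2\wedge(d_k+2\kappa(1)k)\big]+\sum_{j>G}\Lambda_j^\tau\mu_j^2 .$$

By (A.7) and subadditivity of the positive part,

$$\mathbb E\sup_\eta\mathbb P^{n,(\eta)}[(nL_\tau-T)_+]\le\sum_k\Lambda_{(k)}e^{-2\sqrt k}\le\sum_{k\ge1}e^{-\sqrt k}=:K .$$

It remains to bound $T$. Choose $k_0=k_0(\varepsilon)$ such that $(\mathfrak c+\varepsilon_k)q_k^3\le\mathfrak c+\varepsilon$ for $k>k_0$. Let $B_l$ be the block containing $m$, and let $m'$ be its last index. Then $l\le4\log^2(eV_m)$. Monotonicity of $\Lambda$ gives

$$V_m/\Lambda_m\le V_{m,\tau}/\Lambda_m^\tau .\tag{A.8}$$

Together with $(m'-m)\Lambda_m\le V_{m'}-V_m\le(q_l-1)V_m$, this yields
$$V_{m',\tau}\le\big(1+q_l(q_l-1)\big)V_{m,\tau}\le q_l^2V_{m,\tau}.$$

We split $T$ into three parts.

* The blocks with $k\le k_0$ contribute at most a constant depending only on $\varepsilon$.
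* For $k_0<k\le l$ use the second term of the minimum. These blocks contribute at most $(\mathfrak c+\varepsilon)\big(V_{m,\tau}+2\kappa(1)l^2\Lambda_m^\tau\big)$.
* For the remaining blocks use the first term. Together with the indices $j>G$, they contribute at most $(\mathfrak c+\varepsilon)\sum_{j>m}\Lambda_j^\tau\mu_j^2$.

Hence $T\le(\mathfrak c+\varepsilon)nR^m_{n,\tau}+K_\varepsilon\Lambda_m^\tau\log^4(eV_m)$. ∎

## B Proof of COROLLARIES 3.1 and 3.2

If $\|\theta^\circ\|^2\le n$ and $m>n^2$, then $R^m_{n,\tau}\ge n+1/n\ge R^1_{n,\tau}$. So the minimum $R^\circ_{n,\tau}$ is attained in $[\![1,G]\!]$. By (A.8) and ASSUMPTION 1.1,
$$K_{\varepsilon/2}\Lambda_m^\tau\log^4(eV_m)\le\tfrac\varepsilon2V_{m,\tau}+K(\varepsilon,\lambda)\quad\text{for all }m,\tau .$$
After enlarging $K(\varepsilon,\lambda)$, THEOREM 3.1 gives

$$\mathbb E\sup_\eta\mathbb P^{n,(\eta)}\big[\big(L_\tau-(\mathfrak c+\varepsilon)R^\circ_{n,\tau}\big)_+\big]\le K(\varepsilon,\lambda)/n .$$

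We have $n\Psi_n^\star\to\infty$, and $nR^\circ_{n,\tau}\to\infty$ when $\theta^\circ$ has infinite support. The risk bounds now follow from Jensen's inequality and (2.1). The contraction statements follow from Markov's inequality, applied with a smaller $\varepsilon$.

In the severely ill-posed case, $V_m\le n$ forces $m\lesssim(\log n)^{1/\beta}$. Hence $\Psi_n^\star\gtrsim(\log n)^{-2p/\beta}$. Apply THEOREM 3.1 with $m=\lceil c(\log n)^{1/\beta}\rceil$, where $c$ is so small that $V_m\le\sqrt n$ for large $n$. The bias is $O(\Psi_n^\star)$ uniformly on the ellipsoid, and all other terms are $o(\Psi_n^\star)$. We conclude in the same way. ∎

## C Proof of THEOREM 3.2

### C.1 Two lemmas

**LEMMA C.1** Let $0<C<\mathfrak c$. There is $\delta>0$ with the following property. For every $K>0$ there are $d$ and $\rho$ such that no smooth convex function $U$ on $\mathbb B:=\{\mu\in\mathbb R^d:\|\mu\|<\rho\}$ satisfies $U(0)=0$ and

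$$\|\mu\|^2-U+\Delta U\le C(\|\mu\|^2\wedge d)+\delta(\|\mu\|^2+d)+K\quad\text{on }\mathbb B .$$

*Proof.* Suppose $U$ is such a function. Let $f(r)$ be the average of $U(r\omega)$ over unit vectors $\omega$, and let $q:=d-1$. The function $f$ is even and convex with $f(0)=0$, so $f\ge0$. The average of $\Delta U$ is $f''+qf'/r\ge qf'/r$. Multiply the averaged inequality by $(r/q)e^{-r^2/(2q)}$ and integrate. For $r<\rho$ this gives

$$0\le f(r)e^{-r^2/(2q)}\le\int_0^{r^2/(2q)}e^{-z}\big[C(2qz\wedge d)+\delta(2qz+d)+K-2qz\big]dz .$$

The integral over $(0,\infty)$ equals

$$2q\Big[C\big(1-e^{-d/(2q)}\big)+\delta\Big(1+\frac d{2q}\Big)+\frac K{2q}-1\Big].$$

As $d\to\infty$ the bracket tends to $C/\mathfrak c+3\delta/2-1$. Choose $\delta$ to make this negative, then $d$ large, then $\rho$ large. This gives a contradiction. ∎

**LEMMA C.2** Fix a prior $\pi$, a mean $\mu$ and $\eta\in\mathbb N^\star$. Write $\mathbf E:=\mathbb E\,\pi^{(\eta)}$, and let $\widehat s$ be the posterior mean. If $\mathbf E\|s\|^2<\infty$, then $\langle\xi,s\rangle$ is $\mathbf E$-integrable, and

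$$\mathbf E\langle\xi,s\rangle=\sum_j\mathbb E[\xi_j\widehat s_j],\qquad\mathbb E[\xi_j\widehat s_j]=\eta\,\mathbf E(s_j-\widehat s_j)^2 .$$

*Proof.* As a function of finitely many coordinates of $\xi$, the normalising constant is a Laplace transform. It is finite almost everywhere, hence finite and smooth everywhere. The posterior density $f(s,\xi)$ with respect to $\pi$ therefore satisfies $\partial_{\xi_j}f=\eta(s_j-\widehat s_j)f$.

Let $a=a(s)$ be the restriction of $s$ to a fixed finite set of coordinates. Let $z:=\langle\xi,a\rangle/\|a\|$ when $a\neq0$, and let $\chi(z):=(-1)\vee(z\wedge1)$. Then $|z|\le1+z\chi(z)$. For fixed $s$, Stein's identity in the direction $a$ gives $\mathbb E[z\chi(z)f]\le\mathbb E[(1+\eta\|s-\widehat s\|)f]$. Integrating over $s$, we obtain

$$\mathbf E|\langle\xi,a\rangle|\le\mathbf E\big[\|a\|\,(2+\eta\|s-\widehat s\|)\big].$$

By dominated convergence, the partial sums of $\sum_j\xi_js_j$ form a Cauchy sequence in $L^1(\mathbf E)$. This proves integrability and the first formula. The second is Stein's identity in the coordinate $j$. ∎

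### C.2 Proof of the final statement

**Reduction to a local bound.** For $N\in\mathbb N^\star$ and rational $C\in(0,\mathfrak c)$, let $E_{N,C}$ be the set of $\theta^\circ$ such that
$$\mathbb E^n_{\theta^\circ}\mathbb Q^{n,(\eta)}[L_0]\le CR^\circ_{n,0}\quad\text{for all }n\ge N\text{ and all }\eta\in\mathbb N^\star .$$
The left side is lower semicontinuous in $\theta^\circ$, by Fatou's lemma and continuity in probability of the likelihood ratios. The right side is upper semicontinuous. So $E_{N,C}$ is closed, and it suffices to show that its interior is empty.

Suppose not. Then the interior contains a point $\theta^0$ supported in some $[\![1,m_0]\!]$. Translate the data and the prior so that $\theta^0$ corresponds to $\mu=0$, and identify $\mathbb R^d$ with the first $d$ coordinates. For any $d$ and $\rho$, and for $n$ large enough, every $\mu\in\mathbb B$ corresponds to a point of $E_{N,C}$. Using the dimensions $m_0$ and $m_0\vee d$ to bound $R^\circ_{n,0}$, we get

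$$\mathcal R_\eta(\mu):=\mathbb E_\mu\pi^{(\eta)}[\|s-\mu\|^2]\le C(\|\mu\|^2\wedge d)+K_0,\qquad\mu\in\mathbb B,\ \eta\in\mathbb N^\star .\tag{C.1}$$

Here $K_0:=Cm_0$ does not depend on $d$, $\rho$ or $n$.

**A differential inequality for each $\eta$.** Define

$$F_\eta(x):=\frac2\eta\log\int e^{\eta\ell_x/2}d\pi,\qquad U_\eta(\mu):=\mathbb E[F_\eta(\mu+\xi)-F_\eta(\xi)],\qquad H_\eta(\mu):=\mathbb E_\mu\pi^{(\eta)}[\ell_X].$$

In the first $d$ coordinates, $F_\eta$ is convex with gradient $2\widehat s$. The difference defining $U_\eta$ therefore lies between $2\langle\mu,\widehat s(\xi)\rangle$ and $2\langle\mu,\widehat s(\mu+\xi)\rangle$, and is integrable. It follows that $U_\eta$ is convex on $\mathbb B$, with subgradient $(2\mathbb E_\mu\widehat s_j)_{j\le d}$.

This subgradient is an expectation in a Gaussian shift family, so it is smooth in $\mu$. Hence $U_\eta$ is smooth and $\Delta U_\eta=2\sum_{j\le d}\mathbb E_\mu[\xi_j\widehat s_j]$. By (C.1), the gradient of $U_\eta-\|\mu\|^2$ has norm at most $2\sqrt{3d+K_0}$. Thus

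$$\big|U_\eta(\mu)-\|\mu\|^2\big|\le\|\mu\|^2+3d+K_0 .\tag{C.2}$$

We now use the identity

$$\|s-\mu\|^2=\|\mu\|^2-\ell_X(s)+2\langle\xi,s\rangle .\tag{C.3}$$

By LEMMA C.2 the terms $\mathbb E_\mu[\xi_j\widehat s_j]$ are non-negative, and their sum is at most $\eta\mathcal R_\eta(\mu)$. Therefore

$$\mathcal R_\eta\ge\|\mu\|^2-H_\eta+\Delta U_\eta,\qquad H_\eta(0)\le2\eta K_0 .\tag{C.4}$$

**Averaging over $\eta$.** We have

$$(\eta+1)F_{\eta+1}-\eta F_\eta=2\log\pi^{(\eta)}[e^{\ell/2}]=-2\log\pi^{(\eta+1)}[e^{-\ell/2}].$$

By Jensen's inequality this quantity lies between $\pi^{(\eta)}[\ell]$ and $\pi^{(\eta+1)}[\ell]$. Use the lower bound at $\mu+\xi$ and the upper bound at $\xi$. Subtracting and taking expectations gives

$$H_\eta(\mu)\le(\eta+1)U_{\eta+1}(\mu)-\eta U_\eta(\mu)+H_{\eta+1}(0).$$

With (C.4), this becomes

$$\frac{\|\mu\|^2-U_\eta+\Delta U_\eta}{\eta+1}\le\frac{\mathcal R_\eta}{\eta+1}+U_{\eta+1}-U_\eta+2K_0 .$$

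Take $\delta$ from LEMMA C.1, and choose $J$ such that $a_J:=\sum_{\eta=1}^J(\eta+1)^{-1}\ge6/\delta$. Let $U:=a_J^{-1}\sum_{\eta=1}^JU_\eta/(\eta+1)$. Summing the last inequality over $\eta\le J$, the differences telescope. By (C.1) and (C.2),

$$\|\mu\|^2-U+\Delta U\le C(\|\mu\|^2\wedge d)+\delta(\|\mu\|^2+d)+K,\qquad K:=K_0+2(J+1)K_0/a_J .$$

The function $U$ is smooth and convex with $U(0)=0$, and $K$ does not depend on $d$ or $\rho$. This contradicts LEMMA C.1. ∎

## D Proof of THEOREM 4.1 and COROLLARY 4.1

### D.1 Proof of the theorem

We attach to each model a small ball in many additional coordinates. Its radius is chosen so that the noise fitted by the ball reproduces the penalty.

Fix $P>\max_A\mathrm{pen}(A)$. For $N>G$ let $I:=[\![G+1,N]\!]$, and put
$$\sigma_N^2:=\sum_{j\in I}\lambda_j^2,\qquad r_A:=\frac{P-\mathrm{pen}(A)}{2\sigma_N},\qquad E_A:=\Big\{s\in\mathbb R^I:\sum_{j\in I}\Lambda_js_j^2\le r_A^2\Big\}.$$
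Under the prior, $A$ is uniform on the family, $s_A$ is standard normal, $s_I$ is uniform on $E_A$, and all other coordinates vanish.

The support $\bigcup_A\mathbb R^A\times E_A$ is closed and finite-dimensional. The maximiser of $\ell_X$ on it is almost surely unique, and the iterated posteriors converge to the point mass there. The maximum of $\ell_X$ on $\mathbb R^A\times E_A$ is $\|X_A\|^2+W_A$, where

$$0\le2r_A\|(\lambda X)_I\|-W_A\le r_A^2 .$$

Under $\theta^\circ=0$, the variable $\|(\lambda X)_I\|^2/\sigma_N^2$ has mean $1$ and variance at most $2/\sigma_N^2$, which tends to $0$. So $W_A\to P-\mathrm{pen}(A)$ in probability. The selected set $A_N$ thus equals $\widehat A$ with probability tending to one. Moreover

$$Z_N:=\|\widehat\theta^{(\infty)}-\widetilde\theta\|^2\le\max_Ar_A^2/n+\mathbb 1_{A_N\ne\widehat A}\,\|\overline\theta^G\|^2,$$

so $\mathbb E^n_0Z_N^2\to0$. By the Cauchy–Schwarz inequality applied to the likelihood ratio,
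$$\sup_{\|\theta^\circ\|\le\rho}\mathbb E^n_{\theta^\circ}Z_N\le e^{n\rho^2/2}(\mathbb E_0^nZ_N^2)^{1/2}.$$
It remains to take $N$ large. ∎

### D.2 Proof of the corollary

We use block thresholding, as in CAI (1999). On $\mathbb R^d$ let $b:=d+\kappa x$ and $\widetilde s:=X\mathbb 1_{\|X\|^2>d+b}$. Fix a small $\delta>0$. With probability at least $1-4e^{-\delta^2b/8}$,
$$\big|\|\xi\|^2-d\big|\le\delta b\qquad\text{and}\qquad|\langle\xi,\mu\rangle|\le\delta\sqrt b\,\|\mu\| .$$
On this event, $\widetilde s=X$ implies $\|\mu\|^2\ge(1-O(\delta))b$, and $\widetilde s=0$ implies $\|\mu\|^2\le(1+O(\delta))b$. In both cases $\|\widetilde s-\mu\|^2\le(1+O(\delta))(\|\mu\|^2\wedge b)$. The loss never exceeds $2\|\xi\|^2+4b$. Taking $\delta$ small and then $\kappa=\kappa(\varepsilon)$ large, the Cauchy–Schwarz inequality gives

$$\mathbb E\big(\|\widetilde s-\mu\|^2-(1+\varepsilon)(\|\mu\|^2\wedge b)\big)_+\le e^{-x}.$$

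This is (A.7) with $1$ in place of $\mathfrak c$. SECTIONS A.4 and B therefore give the required bound for the resulting blockwise estimator $\widetilde\theta$.

This estimator is a penalised projection estimator: its models are the unions of blocks, and each block costs its threshold $d+b$. THEOREM 4.1 provides a prior with $\mathbb E^n_{\theta^\circ}\|\widehat\theta^{(\infty)}-\widetilde\theta\|^2\le1/n$ whenever $\|\theta^\circ\|^2\le n$. Since $\varepsilon$ is arbitrary, we conclude with

$$L_\tau(\widehat\theta^{(\infty)},\theta^\circ)\le(1+\varepsilon)L_\tau(\widetilde\theta,\theta^\circ)+(1+1/\varepsilon)\|\widehat\theta^{(\infty)}-\widetilde\theta\|^2 .\qquad∎$$

## E Proof of THEOREM 4.2

### E.1 The carrier is a constrained maximum likelihood estimator

Since $\sum\lambda_j^2<\infty$, the sequence $\lambda X$ is almost surely square summable. Hence $\ell_X$ is a continuous function of $\theta\in\Theta$. Let $F(X)$ be its supremum over the support of the prior. For $c<c'<F(X)$,

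$$\pi^{(\eta)}(\ell_X<c)\le e^{-\eta(c'-c)/2}/\pi(\ell_X>c')\longrightarrow0 .$$

By the portmanteau theorem, the carrier is concentrated on the maximisers of $\ell_X$ over the support. In particular $F(X)<\infty$ almost surely.

The function $F$ is convex, so each partial derivative $\partial_jF(X)$ exists almost surely. Every maximiser $s$ gives a subgradient $2s$, so $2s_j=\partial_jF(X)$. The maximiser $\widehat s$ is therefore unique, it is the self informative limit, and

$$F(X)=2\langle X,\widehat s\rangle-\|\widehat s\|^2 .\tag{E.1}$$

### E.2 Proof of (i)

Suppose such a sequence exists, and pass to an almost surely convergent subsequence. By (E.1), the associated convex functions $F$ converge almost surely to $\sum_{j\le\widehat m}X_j^2$.

The event $\{X_j^2<3\text{ for }3\le j\le G\}$ has positive probability. On it, this limit equals $X_1^2+X_2^2\mathbb 1_{X_2^2>3}$. By Fubini's theorem, $x\mapsto x^2\mathbb 1_{x^2>3}$ would be an almost everywhere limit of convex functions. Its jump at $\sqrt3$ rules this out. ∎

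### E.3 Proof of (ii)

For $N\in\mathbb N^\star$ and rational $C\in(0,\mathfrak c)$, consider the set of $\theta^\circ$ such that, for all $n\ge N$,

$$\mathbb E^n_{\theta^\circ}\|\widehat\theta^{(\infty)}-\theta^\circ\|^2\le NR^\circ_{n,1}\qquad\text{and}\qquad\mathbb E^n_{\theta^\circ}L_0(\widehat\theta^{(\infty)},\theta^\circ)\le CR^\circ_{n,0}.$$

As in SECTION C.2 this set is closed. Suppose it has an interior point, and translate as we did there. For any $d$ and $\rho$, and for large $n$, we have on $\mathbb B$

$$\mathbb E_\mu\|\widehat s-\mu\|^2\le C(\|\mu\|^2\wedge d)+K_0,\qquad\mathbb E_\mu\|\widehat s/\lambda\|^2<\infty,\qquad\mathbb E_0\|\widehat s/\lambda\|^2\le NV_{m_0}.$$

We have $\sum_j|\xi_j\widehat s_j|\le\|\lambda\xi\|\,\|\widehat s/\lambda\|$. By (E.1), the function $u(\mu):=\mathbb EF(\mu+\xi)$ is therefore finite on $\mathbb B$, and

$$u(0)\le K_1:=2\Big(NV_{m_0}\sum_j\lambda_j^2\Big)^{1/2}.$$

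As in SECTION C.2, $u$ is smooth and convex, with $\Delta u=2\sum_{j\le d}\mathbb E_\mu[\xi_j\widehat s_j]$. By convexity of $F$, each $\widehat s_j$ is non-decreasing in $X_j$. So $\mathbb E_\mu[\xi_j\widehat s_j]\ge0$ for every $j$. Taking expectations in (C.3) at $s=\widehat s$, we see that $U:=u-u(0)$ satisfies

$$\|\mu\|^2-U+\Delta U\le C(\|\mu\|^2\wedge d)+K_0+K_1\quad\text{on }\mathbb B .$$

Since $K_0+K_1$ does not depend on $d$ or $\rho$, this contradicts LEMMA C.1. The countably many sets above are thus nowhere dense, and their union contains every $\theta^\circ$ for which (ii) fails. ∎

## References

BELITSER, E. (2017). On coverage and local radial rates of credible sets. *Annals of Statistics*, 45:1124–1151.

BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

BÖRÖCZKY, K., JR. and WINTSCHE, G. (2003). Covering the sphere by equal spherical balls. In *Discrete and Computational Geometry: The Goodman–Pollack Festschrift*, 235–251. Springer.

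BUNKE, O. and JOHANNES, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39:483–502.

CAI, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics*, 27:898–924.

CAVALIER, L., GOLUBEV, G. K., PICARD, D., and TSYBAKOV, A. B. (2002). Oracle inequalities for inverse problems. *Annals of Statistics*, 30:843–874.

CAVALIER, L. and TSYBAKOV, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probability Theory and Related Fields*, 123:323–354.

DERRIDA, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24:2613–2626.

DONOHO, D. L. (2002). The Kolmogorov sampler. Technical report, Stanford University.

GAO, C. and ZHOU, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Annals of Statistics*, 44:318–345.

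GHOSAL, S., GHOSH, J. K., and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531.

JOHANNES, J. and LOIZEAU, X. (n.d.). Adaptive Bayesian estimation and self informative limit in indirect Gaussian sequence space models. Manuscript.

JOHANNES, J., SIMONI, A., and SCHENK, R. (2015). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.

STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151.

ZHU, Y. and LAFFERTY, J. (2015). Quantized nonparametric estimation over Sobolev ellipsoids. arXiv:1503.07368.
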